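# Sparse Representation Classification Beyond Zero Bayes Error: Consistency for Smooth Infinite-Dimensional Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Published consistency theorems for the sparse representation classifier (SRC) concern problems with zero Bayes error. We show that SRC, with $\ell 1$ minimization and any fixed tolerance in $(0,1)$, can also attain a positive Bayes error. The observations are unit vectors, taken up to sign, in a separable Hilbert space, and the class probabilities are continuous almost everywhere. Suppose that locally, in smooth coordinates, the distribution is within a factor of two of the product of $k$-dimensional Lebesgue measure and an arbitrary measure. We prove that the limiting excess error is then $O(k^{-1/2})$ in every ambient dimension, and that this order is sharp. If the condition holds for every $k$, SRC is Bayes consistent with no tuning and no separation between the classes. For normalized Gaussian data with noisy labels, not confined to one line through the origin, SRC is consistent if and only if the covariance has infinite rank. We also give a distribution on which $\ell 1$ minimization is consistent, while full regression is not, and neither are orthogonal matching pursuit and marginal regression with a fixed sparsity level or tolerance.

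*Keywords:* sparse representation classification, $\ell 1$ minimization, Bayes consistency, functional data, interpolation, class dominance

## 1. Introduction

The sparse representation classifier of Wright et al. [1] explains a new observation by the training data and asks which class supplied most of the explanation. Let $x$ be the testing observation, and let $\mathcal X=[x_1,\dots,x_n]$ hold the training observations, with labels $y_i\in\{1,\dots,K\}$. All observations have unit norm. SRC finds a vector $\beta$ of least $\ell 1$ norm with $\|x-\mathcal X\beta\|\le\epsilon$, and returns the class whose part of $\mathcal X\beta$ is closest to $x$.

The method was first justified by the assumption that each class occupies its own subspace [1], [2]. Experiments then raised doubts about the role of $\ell 1$ minimization [3], [4]. Shen, Chen and Priebe [5], whose paper is our starting point, replaced the subspace assumption by a principal angle condition. Under it they obtained the same guarantee for $\ell 1$ minimization as for several faster regressions. Later work treats latent subspace mixtures and block models [6], [7], coherence [8], and the stability of the residuals [9].

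As far as we know, all consistency results in this literature have Bayes error zero. When the classes overlap, or some labels are wrong, a local classifier must average over a growing number of labels [10]. A method designed to use few observations seems unlikely to do so, and SRC has no neighborhood size to increase. This leaves two questions. Can SRC reach the Bayes error when that error is positive? If it can, does the choice of regression method matter?

The answer to both is yes. When the class probabilities are continuous almost everywhere and the distribution is smooth in infinitely many directions, $\ell 1$ minimization spreads its coefficients over a growing number of nearby observations, and SRC is consistent. This covers every normalized Gaussian law of infinite rank, however fast its eigenvalues decay. For densities on finite-dimensional subspaces, in contrast, label noise makes SRC inconsistent.

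The closest earlier result is due to Belkin, Hsu and Mitra [11]. For uniform data on a simple polytope in $\mathbb R^d$ and Hölder class probabilities, they showed that Delaunay interpolation has limiting excess error $O(d^{-1/2})$. Sparse coding with a locality penalty is known to select Delaunay simplices [12], [13], and on unit vectors the $\ell 1$ norm acts as such a penalty (Equation 4 below). The bound in [11], however, vanishes only along a sequence of different problems. It also rests on the testing point being uniform in a full-dimensional simplex of training points. In infinite dimension there is no such simplex, and the selected observations can be very atypical. Our argument uses no triangulation and assumes nothing about the distribution outside its smooth directions.

Section 2 reviews the algorithms and fixes the setting. Section 3 contains the main results: a finite-sample bound on the coefficients in subsection 3.1, consistency in subsection 3.2, and converse results in subsection 3.3. Section 4 applies them to specific data models. Section 5 concludes, and all proofs are in Section 6.

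## 2. Sparse Representation Review

### 2.1. The SRC Algorithm

Let $\mathcal H$ be a real separable Hilbert space, of finite or infinite dimension, with unit sphere $\mathbb S$. The tolerance $\epsilon\in(0,1)$ is fixed throughout.

> **Algorithm 1** SRC by $\ell 1$ minimization
>
> **Input:** Observations $x_1,\dots,x_n\in\mathbb S$ with labels $y_1,\dots,y_n$, and a testing observation $x\in\mathbb S$.
>
> 1. Choose
> $$\beta\in\arg\min\{\|\beta\|_1:\ \|x-\mathcal X\beta\|\le\epsilon\},\tag{1}$$
> or set $\beta=0$ if the problem is infeasible.
> 2. Let $\beta^{(j)}$ keep the entries of $\beta$ with label $j$ and be zero elsewhere. Set
> $$g(x)=\arg\min_j\|x-\mathcal X\beta^{(j)}\|,\tag{2}$$
> with ties going to the smallest label.
>
> **Output:** The label $g(x)$.

If Equation 1 has several solutions, any measurable rule that ignores the labels may choose among them. The rule may be randomized.

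### 2.2. OMP, Marginal Regression, and Full Regression

Three substitutes for step 1 are studied in [5]. Orthogonal matching pursuit (OMP) repeatedly adds the observation most correlated with the current residual. Marginal regression adds observations in decreasing order of absolute correlation with $x$. Both take $\beta$ to be a least squares fit on the selected observations, and both can be stopped at a sparsity level $s$ or when the residual falls below $\epsilon$. Full regression uses the minimum-norm least squares fit on all observations, or its ridge version [3].

### 2.3. The Probabilistic Setting

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $\mathbb S\times\{1,\dots,K\}$, with $K\ge2$. Write $\mu$ for the law of $X$, and put
$$\eta_j(x)=P(Y=j\mid X=x),\qquad L_n=P(g(X)\ne Y),\qquad L^*=1-E\max_j\eta_j(X).$$
SRC is *consistent* if $L_n\to L^*$. We call $x$ *noisy* if $0<\eta_j(x)<\max_l\eta_l(x)$ for some $j$.

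SRC cannot distinguish an observation from its negative. We therefore assume throughout that $(X,Y)$ and $(-X,Y)$ have the same law, and we take $\eta$ to be even. For a raw observation $Z$ this means $X=\pm Z/\|Z\|$ with an independent random sign. Thus $L^*$ is the Bayes error of the normalized data. It equals the Bayes error of $Z$ if the class probabilities depend only on the line through $Z$, for example if a constant coordinate is appended before normalizing.

## 3. Main Results

We write $U^r$ for the set of points at distance less than $r$ from a set $U$, and $E[V;A]$ for $E[V1_A]$. Let $R_n$ be the second smallest of the $n$ numbers $\min(\|X-X_i\|,\|X+X_i\|)$. By separability, $R_n\to0$ almost surely. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $\epsilon$.

### 3.1. Spread of the Regression Vector

When $R_n$ is small, the numbers $|\beta_i|$ sum to about $1-\epsilon$, and SRC behaves like a vote with these weights. The effective number of voters is then of order $\|\beta\|_2^{-2}$. We bound it from below on any region where $\mu$ decomposes into nearly parallel $k$-dimensional sheets.

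**Definition.** *Let $k\ge1$ and $\ell,\gamma\in(0,1]$. A Borel set $U\subset\mathbb S$ is $(k,\ell,\gamma)$-regular if there are a linear isometry $T:\mathbb R^k\to\mathcal H$, an open convex set $O\subset\mathbb R^k$, a finite measure $\pi$ on an index space, and jointly measurable maps $\psi_w:O\to\mathbb S$ and $f_w:O\to[0,\infty)$ such that:*

*(R1) each $\psi_w$ is $C^2$, with $\|\psi_w'-T\|\le\gamma$ and $\|\psi_w''\|\le1/\ell$ in operator norm;*

*(R2) $\mu(A)=\iint1\{\psi_w(p)\in A\}f_w(p)\,dp\,\pi(dw)$ for every Borel $A\subset U^\ell$;*

*(R3) if $\psi_w(p)\in U^\ell$, then the ball $B(p,\ell)$ lies in $O$, and $f_w(q)\le2e^{k|q-q'|/\ell}f_w(q')$ for all $q,q'$ in that ball.*

The measure $\pi$ describes the data across the sheets. It may be discrete, fractal or infinite-dimensional.

**Theorem 1.** *There are $\gamma>0$ and $C$, depending only on $\epsilon$, such that for every $(k,\ell,\gamma)$-regular set $U$, every $0<r\le\gamma\ell$ and every $n\ge2$,*
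$$E\big[\|\beta\|_2^2;\ X\in U,\ R_n\le r\big]\le\frac Ck\,\mu(U^{4r}).$$

So $k$ smooth directions force $\ell 1$ minimization to use at least of order $k$ voters. The proof moves one training observation along its sheet. Apart from rare testing points, the positions where it can receive a coefficient of order $t$ are less likely, by a factor $e^{-ctk}$, than those where its coefficient exceeds $1/k$. At most $k$ coefficients can exceed $1/k$, so large coefficients are rare.

### 3.2. Classification Consistency of SRC

For asymptotic statements a qualitative condition is enough.

**Definition.** *The measure $\mu$ has $k$ free directions at $x\in\mathbb S$ if there is a $C^2$ chart of $\mathbb S$ around $x$ with the following property. Its coordinates $(p,w)$ range over the product of a ball in $\mathbb R^k$ and a ball in a Hilbert space, and in these coordinates*
$$\mu=f(p,w)\,dp\,\pi(dw),\qquad f(p,w)\le2f(p',w)\ \text{ for all }p,p',w,$$
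*for some finite Borel measure $\pi$. The free dimension $d(x)\in\{0,1,\dots,\infty\}$ is the supremum of such $k$.*

Each set $\{d\ge k\}$ is open. A positive continuous density on a $k$-dimensional $C^2$ submanifold has free dimension $k$ along that submanifold.

**Theorem 2.** *Suppose $\eta$ is continuous at $\mu$-almost every point. Then*
$$\limsup_{n\to\infty}L_n-L^*\le C\sqrt{\log K}\;E\big[(1+d(X))^{-1/2}\big].$$
*If $d(X)=\infty$ almost surely, then SRC is consistent, and for every class $j$,*
$$\big\|\mathcal X\beta^{(j)}-(1-\epsilon)\,\eta_j(X)\,X\big\|\to0\quad\text{in probability.}\tag{3}$$

The classes may have identical supports, so that all principal angles between them vanish. Equation 3 says that the class-wise reconstructions estimate the posterior probabilities.

It also determines the limit of *class dominance*, the event $\|\mathcal X\beta^{(Y)}\|>\|\mathcal X(\beta-\beta^{(Y)})\|$ introduced in [5]. The experiments there found almost no errors on this event, even without sign constraints on $\beta$.

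**Corollary 1.** *Suppose $\eta$ is continuous almost everywhere, $d(X)=\infty$ almost surely, and $P(\eta_j(X)=1/2)=0$ for all $j$. Then the probability of class dominance tends to $P(\eta_Y(X)>1/2)$, and the probability that class dominance holds while SRC errs tends to zero.*

When no two training observations are collinear, SRC returns the label $y_i$ at $x=x_i$, whether or not that label is correct (Lemma 1(c)). Theorem 2 is therefore a consistency theorem for an interpolating rule with no tuning. In $\mathbb R^d$ such rules are known, built from a singular kernel matched to $d$ [14].

### 3.3. The Role of the Assumptions

Call $\mu$ *doubling* at a point $x$ of its support if $\limsup_{r\to0}\mu(B(x,2r))/\mu(B(x,r))<\infty$.

**Theorem 3.**

*(a) Suppose $\eta$ is continuous almost everywhere. If, with positive probability, $X$ is a noisy point that is not an atom and at which $\mu$ is doubling, then $\liminf_nL_n>L^*$.*

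*(b) If $\mu$ is uniform on the unit sphere of $\mathbb R^{k+1}$, $k\ge1$, there is a two-class problem with constant $\eta$ and $\limsup_nL_n-L^*\ge c/\sqrt k$.*

*(c) For every $\delta>0$ there are a centered Gaussian vector $Z$ of infinite rank and a Borel two-class labeling of $X=\pm Z/\|Z\|$ with $L^*=0$ and $\limsup_nL_n\ge1-\delta$.*

A density on a finite-dimensional manifold is doubling almost everywhere, and so is a finite mixture of densities on spheres of finite-dimensional subspaces. By part (a), the low-dimensional structure that first motivated SRC prevents consistency once the labels are noisy. Part (b) shows that the order in $d$ in Theorem 2 is sharp. Part (c) shows that continuity of $\eta$ cannot simply be dropped. Ball averages and nearest neighbor rules meet a similar obstruction in infinite dimension [15], [16].

## 4. Data Models

The examples in this section are analytical. Throughout, $X=\pm Z/\|Z\|$, and $e_0,e_1,\dots$ are orthonormal.

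### 4.1. Gaussian Data

**Corollary 2.** *Let $Z$ be Gaussian in $\mathcal H$, with any mean and covariance, and not concentrated on a line through the origin. Suppose $\eta$ is continuous almost everywhere and $X$ is noisy with positive probability. Then SRC is consistent if and only if the covariance of $Z$ has infinite rank.*

The spectrum plays no further role. For comparison, consider minimum-norm interpolation in linear regression with a fixed covariance and eigenvalues $j^{-a}\log^{-b}(j+1)$. It is benign only when $a=1$ and $b>1$ [17].

### 4.2. Functional and High-Dimensional Data

In the next two models, $e_0$ is an appended constant coordinate.

**Corollary 3.** *Let $Z=e_0+S+\sum_{j\ge1}\xi_je_j$, with independent $\xi_j$ and $\sum\xi_j^2<\infty$ almost surely. Assume one of the following:*

*(i) $S=0$, and infinitely many $\xi_j$ have densities that are continuous Lebesgue-almost everywhere;*

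*(ii) $S$ is any bounded random vector orthogonal to $e_0$ and independent of $(\xi_j)$, and infinitely many $\xi_j$ have positive continuous densities on $\mathbb R$.*

*Then $d(X)=\infty$ almost surely, so SRC is consistent for every almost everywhere continuous $\eta$.*

Because Theorem 1 holds at finite $n$, it also gives bounds that are uniform in the number $m$ of features.

**Corollary 4.** *Let $Z=e_0+\sum_{j=1}^m\sigma_j\xi_je_j$, where $1\le m\le\infty$, the $\xi_j$ are i.i.d. standard normal, and $A^{-1}\le\sigma_jj^{b+1/2}\le A$ for some $b>0$. Suppose each $\eta_j$ is $\alpha$-Hölder on $\mathbb S$ with constant $A$, where $0<\alpha\le1$. Then for $n\ge2$,*
$$L_n-L^*\le C\Big[(\log n)^{-\alpha b}+\min(m,\log n)^{-1/2}\Big],$$
*where $C$ depends only on $\epsilon,A,b,\alpha,K$.*

In this model the excess error vanishes as $m,n\to\infty$ at any relative rates, including $m\gg n$. Brownian motion corresponds to $b=1/2$.

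### 4.3. Comparison of the Regression Methods

The regression methods that share one guarantee in [5] behave differently when $L^*>0$.

**Corollary 5.** *Let $Z=e_0+\sum_{j\ge1}\xi_je_j/j$ with i.i.d. standard normal $\xi_j$. Let $K=2$ and $\eta_1(X)=\frac12+\frac14\sin\xi_1$. Then SRC by $\ell 1$ minimization is consistent. In contrast, $\liminf_nL_n>L^*$ for:*

*(i) OMP and marginal regression, stopped at any fixed sparsity level $s\ge1$ or any fixed tolerance in $(0,1)$;*

*(ii) full regression, with or without a ridge penalty chosen from the training data.*

## 5. Conclusion

For almost everywhere continuous class probabilities and infinite free dimension, the original SRC algorithm attains the Bayes error without separation of the classes and without tuning. The $\ell 1$ norm keeps the representation near the testing observation, and the smooth directions keep it from concentrating on a few labels.

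Several questions remain. Our sufficient condition and our obstruction meet for Gaussian data, but they leave a gap for general distributions. The rate in Corollary 4 is logarithmic, and we do not claim it is optimal. We have not tracked the dependence on $\epsilon$, and Corollary 5 says nothing about OMP or marginal regression with a growing sparsity level.

## 6. Proofs

We use two classical inequalities, both with absolute constants. Here $\omega$ is uniform on the unit sphere of $\mathbb R^k$, and $|A|$ is the Lebesgue measure of a set $A$.

**Maximal inequality** [18]. For measurable $A\subset\mathbb R^k$ and $u>0$, the set of $p$ such that $|A\cap B(p,\sigma)|>u|B(p,\sigma)|$ for some $\sigma>0$ has measure at most $Ck|A|/u$.

**Lévy's inequality** [19, Theorem 5.1.4]. If $J$ is $\Lambda$-Lipschitz on the unit sphere, then $P(J(\omega)-EJ(\omega)\ge u)\le2e^{-cku^2/\Lambda^2}$.

### 6.1. Theorem 1

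For a finite dictionary $\mathcal D=\{\pm x_i\}$, let
$$\Gamma_{\mathcal D}(y)=\min\{\|\beta\|_1:\|y-\mathcal X\beta\|\le\epsilon\}\in[0,\infty].$$
This function is convex on $\mathcal H$. We drop the subscript when the dictionary is clear, and write $\hat y=y/\|y\|$.

**Lemma 1.** *There are $r_0\in(0,1/4)$ and $M\ge1$, depending only on $\epsilon$, such that the following hold whenever $x\in\mathbb S$ and $\operatorname{dist}(x,\mathcal D)\le r_0$.*

*(a) On $B(x,4r_0)$, $\Gamma$ is finite and differentiable. Its gradient $\nu$ is $M$-Lipschitz, and $\|\nu(y)-\hat y\|\le M\operatorname{dist}(\hat y,\mathcal D)$.*

*(b) For $y,y'\in B(x,2r_0)$,*
$$\|\nu(y')-\nu(y)\|^2\le3M\big[\Gamma(y')-\Gamma(y)-\langle\nu(y),y'-y\rangle\big].$$

*(c) Every solution of Equation 1 has $1-\epsilon\le\|\beta\|_1\le1$. If $\beta_i\ne0$, then $\|\operatorname{sign}(\beta_i)x_i-x\|\le M\operatorname{dist}(x,\mathcal D)$.*

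*Proof.* Take $r_0=\epsilon(1-\epsilon)/100$ and $y\in B(x,4r_0)$. Then $\|y\|-\epsilon\ge(1-\epsilon)/2$ and $\delta:=\operatorname{dist}(\hat y,\mathcal D)\le0.09\epsilon$. Let the element of $\mathcal D$ nearest to $\hat y$ make angle $\varphi$ with it. Using this element alone shows that the problem is strictly feasible and that
$$\Gamma(y)\le\|y\|\cos\varphi-\sqrt{\epsilon^2-\|y\|^2\sin^2\varphi}\le\|y\|-\epsilon+\|y\|^2\delta^2/\epsilon .$$

Let $\beta$ be a solution. The constraint is active, so $y=\mathcal X\beta+\epsilon u$ for a unit vector $u$. Put $a_i=\operatorname{sign}(\beta_i)x_i$ and $h=\max_{a\in\mathcal D}\langle u,a\rangle$. The optimality conditions give $h>0$, and $\langle u,a_i\rangle=h$ whenever $\beta_i\neq0$. With $\nu=u/h$ we have $\Gamma(y')\ge\langle\nu,y'\rangle-\epsilon\|\nu\|$ for all $y'$, with equality at $y$. So $\nu$ is a subgradient at $y$.

Taking the inner product of $y=\sum|\beta_i|a_i+\epsilon u$ with $\hat y$ gives
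$$\Gamma(y)-(\|y\|-\epsilon)=\frac12\sum_i|\beta_i|\,\|a_i-\hat y\|^2+\frac\epsilon2\|u-\hat y\|^2.\tag{4}$$
Hence $\|u-\hat y\|\le2\delta/\epsilon$. The selected $a_i$ are nearest to $u$ in $\mathcal D$, so they lie within $3\delta/\epsilon$ of $u$ and within $5\delta/\epsilon$ of $\hat y$. At $y=x$, these bounds prove (c). They also give $1-h\le9\delta^2/(2\epsilon^2)\le1/2$, and therefore $\|\nu-\hat y\|\le3\delta/\epsilon$.

Since $\|\nu\|\le2$, the value $\tau=\Gamma(y)$ is $2$-Lipschitz in $y$, and it lies in $[(1-\epsilon)/2,2]$. The optimality conditions say that $\mathcal X\beta$ is the projection of $y$ onto $\tau\operatorname{conv}\mathcal D$. Thus $\epsilon u=\tau(I-\Pi)(y/\tau)$, where $\Pi$ is the projection onto $\operatorname{conv}\mathcal D$. The map $I-\Pi$ is $1$-Lipschitz and vanishes at $0$. So $u$, $h$ and $\nu$ are $C$-Lipschitz in $y$. A convex function with a continuous selection of subgradients is differentiable, which proves (a).

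For (b), let $b(y')\ge0$ denote the bracket and let $v=\nu(y')-\nu(y)$. The point $y'-v/(2M)$ lies in $B(x,4r_0)$, and (a) gives
$$0\le b\big(y'-v/(2M)\big)\le b(y')-3\|v\|^2/(8M).\qquad\square$$

Now fix $U$, $T$ and $r\le\gamma\ell$ as in the theorem. The constant $\gamma$ is chosen last, small enough in terms of $\epsilon$ for each step below. By (R1), $\psi_w-T$ is $\gamma$-Lipschitz, so $\psi_w$ changes distances by a factor between $1-\gamma$ and $1+\gamma$.

For $x\in\mathbb S$ with $\operatorname{dist}(x,\mathcal D)\le r$, call $x$ *curved* for $\mathcal D$ if
$$E_\omega\Gamma_{\mathcal D}(x+\sigma T\omega)-\Gamma_{\mathcal D}(x)\ge\sigma^2/4\qquad\text{for all }0<\sigma\le r.\tag{5}$$
The next lemma shows that most points are curved, whatever the dictionary.

**Lemma 2.** *For every $\mathcal D$,*
$$\mu\{x\in U:\operatorname{dist}(x,\mathcal D)\le r,\ x\text{ is not curved}\}\le Ce^{-ck}\mu(U^{4r}).$$

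*Proof.* Fix $w$ and omit it from the notation. Let
$$A=\{p:\psi(p)\in U,\ \operatorname{dist}(\psi(p),\mathcal D)\le r\}.$$
The open set $A^{2r}$ lies in $O$. On it, $\psi$ takes values in $U^{4r}$ within $5r$ of $\mathcal D$. Put $\Phi=\Gamma\circ\psi$. Since $\|\psi\|=1$, we have $(\psi')^*\psi=0$, and so
$$\nabla\Phi=(\psi')^*\big(\nu(\psi)-\psi\big).$$
By Lemma 1(a) and (R1), there is $M_1\ge1$, depending only on $\epsilon$, such that $|\nabla\Phi|\le M_1r$ and $\nabla\Phi$ is $M_1$-Lipschitz on $A^{2r}$. For points at distance at most $r$, the Lipschitz bound follows from the displayed product and $r\le\ell$. For more distant points, it follows from the bound on $|\nabla\Phi|$.

*Step 1: the Laplacian is rarely very negative.* Let $N=\{p\in A^{2r}:\Delta\Phi(p)<-k/8\}$ and $\alpha=1/(16M_1^2)$. The map $p\mapsto p-\alpha\nabla\Phi(p)$ is Lipschitz and injective, and it moves points by at most $r$. Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we find that almost everywhere on $N$,
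$$\log\det(I-\alpha\nabla^2\Phi)\ge-\alpha\Delta\Phi-\alpha^2M_1^2k\ge\alpha k/16 .$$
The area formula gives, for every $A_0\subset A$,
$$|N\cap A_0^{\,r}|\le e^{-\alpha k/16}\,|A_0^{\,2r}|.\tag{6}$$

*Step 2: a criterion for Equation 5.* Let $p\in A$, and suppose that $N$ fills at most a fraction $1/(8M_1)$ of $B(p,\sigma)$ for every $\sigma\le r$. Since $\Delta\Phi\ge-M_1k$, the average of $\Delta\Phi$ over each of these balls is at least $-k/4$. By the divergence theorem,
$$E_\omega\Phi(p+\sigma\omega)-\Phi(p)=\int_0^\sigma\frac{u}{k\,|B(p,u)|}\int_{B(p,u)}\Delta\Phi\ du\ge-\sigma^2/8 .$$
Write $x=\psi(p)$, $x'=\psi(p+\sigma\omega)$ and $b(y)=\Gamma(y)-\Gamma(x)-\langle\nu(x),y-x\rangle$. We have
$$-\langle x,x'-x\rangle=\tfrac12\|x'-x\|^2\ge\tfrac12(1-\gamma)^2\sigma^2,\qquad\|E_\omega x'-x\|\le\frac{\sigma^2}{2\ell},\qquad\|\nu(x)-x\|\le Mr.$$
Also $\|x'-x-\sigma T\omega\|\le\gamma\sigma$, and $\|\nabla b\|\le2M\sigma$ on $B(x,2\sigma)$. Together these give
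$$E_\omega b(x+\sigma T\omega)\ge\sigma^2\Big[-\frac18+\frac{(1-\gamma)^2}2-\frac{M\gamma}2-2M\gamma\Big]\ge\frac{\sigma^2}4 .$$
Since $E\omega=0$, the point $x$ is curved.

*Step 3: integration.* Let $A_*=\{p\in A:\psi(p)\text{ is not curved}\}$, and let $A_\lambda=A\cap\{f>\lambda\}$ for $\lambda>0$. By Step 2, the maximal inequality applied to $N\cap A_\lambda^{\,r}$, and Equation 6,
$$|A_*\cap A_\lambda|\le Cke^{-\alpha k/16}|A_\lambda^{\,2r}|.$$
By (R3), $A_\lambda^{\,2r}\subset\{q:\psi(q)\in U^{4r},\ 2e^{2k\gamma}f(q)>\lambda\}$. Integrating over $\lambda$ yields
$$\int_{A_*}f\le Cke^{-\alpha k/16+2k\gamma}\int_{\psi^{-1}(U^{4r})}f .$$
Take $\gamma\le\alpha/64$ and integrate over $w$ using (R2). $\square$

Next we add one observation to a fixed dictionary. Fix $x\in U$ and $\mathcal D$ with $\operatorname{dist}(x,\mathcal D)\le r$. For $a\in\mathbb S$, define the convex function
$$H_a(u)=|u|+\Gamma_{\mathcal D}(x-ua),\qquad u\in\mathbb R.$$
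Its minimizers are exactly the coefficients that $a$ can receive in a solution for the enlarged dictionary $\mathcal D\cup\{\pm a\}$. Define
$$\begin{aligned}
\mathcal A_t&=\{a:\ H_a\text{ has a minimizer in }[t,t/r_0],\text{ and }x\text{ is curved for }\mathcal D\cup\{\pm a\}\},\\
\mathcal B&=\{a:\ \text{every minimizer of }H_a\text{ exceeds }1/k\}.
\end{aligned}$$

**Lemma 3.** *There is $C_0\geq 2$, depending only on $\epsilon$, such that $\mu(\mathcal A_t)\le Ce^{-ctk}\mu(\mathcal B)$ whenever $C_0/k\le t\le r_0$.*

*Proof.* We set $\theta=1/(64M)$, and then choose $\delta$ small, $C_0$ large and $\gamma$ small, in that order. Note that $k\ge C_0$. Put $s=1/k$, so that $2s\le t$. Here $\Gamma$ and $\nu$ always refer to $\mathcal D$.

By Lemma 1(c), if $H_a$ has a positive minimizer then $\|a-x\|\le Mr$. So both sets lie in $U^\ell$, and by (R2) it suffices to prove the inequality on one sheet $(\psi,f)$. We may assume that $\psi(p_1)\in\mathcal A_t$ for some $p_1$. Every $p$ for which $H_{\psi(p)}$ has a positive minimizer is then within $3Mr$ of $p_1$. We work in $Q=B(p_1,20Mr)\subset B(p_1,\ell)$.

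*Step 1: the relevant positions almost form a ball.* For $p\in Q$ let
$$G(p)=\frac{H_{\psi(p)}(s)-H_{\psi(p)}(2s)}s .$$
Convexity of $H_a$ gives three implications:

- if $\psi(p)\in\mathcal A_t$, then $G(p)\ge0$;
- if $G(p)\ge0$, then $H_{\psi(p)}$ has a positive minimizer;
- if $G(p)>0$, then $\psi(p)\in\mathcal B$.

We have $\nabla G=(\psi')^*v(\psi)$, where $v(a)=2\nu(x-2sa)-\nu(x-sa)$. The map $v$ is $5Ms$-Lipschitz. For $a\in\psi(Q)$, the directions of $x-sa$ and $x-2sa$ are within $Cr$ of $x$, so Lemma 1(a) gives $\|v(a)-a\|\le Cr$. Differentiating $\|\psi\|^2=1$ twice gives $\langle\psi,\psi''[e,e]\rangle=-\|\psi'e\|^2$. It follows that $\nabla G$ is Lipschitz and that, almost everywhere on $Q$,
$$\|\nabla^2G+I\|\le\kappa:=C(\gamma+1/k)\le1/10 .$$

The set $\{G\ge0\}$ is nonempty and within $3Mr$ of $p_1$, so $G$ attains its maximum in $Q$. Translate the maximum point to $0$, and define $\rho\ge0$ by $G(0)=(1-\kappa)\rho^2/2$. Then on $Q$,
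$$\frac{(1-\kappa)\rho^2-(1+\kappa)|p|^2}2\le G(p)\le\frac{(1-\kappa)(\rho^2-|p|^2)}2.\tag{7}$$
Since $\{G\ge0\}$ is within $6Mr$ of $0$ and $Q\supset B(0,17Mr)$, we get $\rho\le7Mr$ and $B(0,2\rho)\subset Q$. Moreover,
$$B(0,e^{-2\kappa}\rho)\subset\{G>0\}\subset\{G\ge0\}\subset\{|p|\le\rho\}.\tag{8}$$
If $\rho=0$, then $\psi^{-1}(\mathcal A_t)$ is null, so assume $\rho>0$.

*Step 2: positions deep inside the ball.* We have $|\nabla G(q)|\le(1+\kappa)|q|$. Hence dilation by $1+\delta t/2$ maps $\{G>\delta t\rho^2\}$ into $\{G>0\}$. It moves these points by at most $\delta t\rho/2$. By a change of variables, (R3), and $\rho/\ell\le7M\gamma$,
$$\int_{\{G>\delta t\rho^2\}}f\le2e^{k\delta t\rho/(2\ell)}(1+\delta t/2)^{-k}\int_{\{G>0\}}f\le2e^{-\delta tk/4}\int_{\{G>0\}}f.\tag{9}$$
It remains to treat
$$A'=\{p:\psi(p)\in\mathcal A_t,\ G(p)\le\delta t\rho^2\}.$$
By Equation 7, $\rho/2\le|p|\le\rho$ on $A'$.

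*Step 3: a test function that is large on $A'$.* Put $\nu_*=\nu(x-s\psi(0))$, and define
$$F(q)=\|\nu(x-t\psi(q))-\nu_*\|,\qquad J(p)=E_\omega F(p-\theta|p|\omega)-F(p)$$
for $|q|<2\rho$ and $|p|\le\rho$. The function $F$ is $2Mt$-Lipschitz. We claim that
$$J(p)\ge\theta t|p|/8\qquad\text{for }p\in A'.\tag{10}$$

Fix $p\in A'$. Write $a=\psi(p)$, $H=H_a$ and $y=x-ta$, and let $t_*\in[t,t/r_0]$ minimize $H$. The secant slope of $H$ on $[s,t_*]$ is at least its slope $-G(p)$ on $[s,2s]$. Hence
$$H(s)-H(t_*)\le t_*G(p)\le\zeta:=\delta t^2\rho^2/r_0.$$
As $H$ is nonincreasing on $[s,t_*]$, both $H(s)-H(t)$ and $H(t)-H(t_*)$ are at most $\zeta$, and $H'(t)\le0$. With $y'=x-sa$, the bracket in Lemma 1(b) equals $H(s)-H(t)+(t-s)H'(t)$, which is at most $\zeta$. Also $\|\nu(y')-\nu_*\|\le2Ms\rho$. Thus
$$F(p)\le\sqrt{3M\zeta}+2Ms\rho.\tag{11}$$

Let $\sigma=\theta t|p|$, which is at most $r$. For the enlarged dictionary, the optimal value at $x$ is $H(t_*)\ge t+\Gamma(y)-\zeta$. The optimal value at $x+\sigma T\omega$ is at most $t+\Gamma(y+\sigma T\omega)$. Since $x$ is curved for that dictionary, convexity and $E\omega=0$ give
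$$\begin{aligned}
\sigma^2/4-\zeta&\le E_\omega\Gamma(y+\sigma T\omega)-\Gamma(y)\\
&\le\sigma E_\omega\langle\nu(y+\sigma T\omega)-\nu_*,T\omega\rangle\le\sigma E_\omega\|\nu(y+\sigma T\omega)-\nu_*\|.
\end{aligned}$$
The point $x-t\psi(p-\theta|p|\omega)$ is within $\gamma\sigma$ of $y+\sigma T\omega$. Combining this with Equation 11,
$$J(p)\ge\sigma/4-\zeta/\sigma-M\gamma\sigma-\sqrt{3M\zeta}-2Ms\rho .$$
Since $\sigma\ge\theta t\rho/2$, we have $\zeta\le4\delta\sigma^2/(r_0\theta^2)$ and $s\rho\le2\sigma/(\theta C_0)$. Our choice of $\delta$, $C_0$ and $\gamma$ makes the four subtracted terms total at most $\sigma/8$. This proves Equation 10.

*Step 4: the test function is small on average.* Fix $\lambda\in[\rho/2,\rho]$. Let $p$ be uniform on the sphere $|p|=\lambda$, independent of $\omega$. By rotation invariance, the radial projection of $p-\theta\lambda\omega$ onto this sphere is also uniform. The projection moves the point by
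$$\big||p-\theta\lambda\omega|-\lambda\big|\le\frac{\big||p-\theta\lambda\omega|^2-\lambda^2\big|}{\lambda}\le\theta^2\lambda+2\theta|\langle p,\omega\rangle|.$$
Therefore
$$EJ(p)\le2Mt\,\theta\lambda\,(\theta+2/\sqrt k)\le\theta t\lambda/16 .$$
On this sphere $J$ is $4Mt$-Lipschitz. By Equation 10 and Lévy's inequality, $A'$ occupies at most a fraction $2e^{-c_1k}$ of the sphere, where $c_1>0$ depends only on $M$. Hence $|A'|\le2e^{-c_1k}|B(0,\rho)|$. Equation 8 and (R3) now give
$$\int_{A'}f\le4e^{-c_1k+2\kappa k+2k\rho/\ell}\int_{\{G>0\}}f\le4e^{-c_1k/2}\int_{\{G>0\}}f .$$
Adding Equation 9 and recalling that $\{G>0\}\subset\psi^{-1}(\mathcal B)$ proves the lemma. $\square$

*Proof of Theorem 1.* On $\{R_n\le r\}$ we have $\|\beta\|_2\le\|\beta\|_1\le1$. By Lemma 2, applied conditionally on the training data, the testing points that are not curved contribute at most $Ce^{-ck}\mu(U^{4r})$. Let $\Omega$ be the event that $X\in U$, $R_n\le r$ and $X$ is curved.

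Let $\mathcal D_i$ be the dictionary without the $i$th observation. On $\Omega$ we have $\operatorname{dist}(X,\mathcal D_i)\le r$ for every $i$. Apply Lemma 3 conditionally on $X$ and $\mathcal D_i$, using the symmetry of $\mu$ for negative coefficients. For $C_0/k\le t\le r_0$, this gives
$$P\big(\Omega,\ t\le|\beta_i|\le t/r_0\big)\le Ce^{-ctk}P\big(X\in U,\ \operatorname{dist}(X,\mathcal D_i)\le r,\ \beta_i>1/k\big).$$
By Lemma 1(c), at most $k$ of the events on the right occur together. Summing over $i$,
$$E\big[\#\{i:t\le|\beta_i|\le t/r_0\};\ \Omega\big]\le Cke^{-ctk}\mu(U).$$

Use this for those $t\in\{r_0,r_0^2,\dots\}$ that are at least $C_0/k$. The corresponding coefficients contribute at most
$$\frac Ck\,\mu(U)\sum_t(tk)^2e^{-ctk}\le\frac Ck\,\mu(U)$$
to $E[\|\beta\|_2^2;\Omega]$. Every other coefficient has size at most $C_0/(r_0k)$. Since $\|\beta\|_1\le1$, their squares sum to at most $C_0/(r_0k)$. $\square$

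### 6.2. Theorem 2 and Corollary 1

*Proof.* We first reduce the error to $\|\beta\|_2$. Fix $0<r\le r_0$ and work on the event $R_n\le r$. Put
$$b_j=\sum_{i:Y_i=j}|\beta_i|,\qquad o_r(x)=\max_j\sup_{\|x'-x\|<2Mr}|\eta_j(x')-\eta_j(x)|.$$
By Lemma 1(c), $b_j\le1$ and $\|\mathcal X\beta^{(j)}-b_jX\|\le Mr$. The residual of class $j$ is thus within $Mr$ of $1-b_j$, and $b_{g(X)}\ge\max_jb_j-2Mr$.

Condition on the observations and on $\beta$. The labels are then independent. Since $\eta$ is even, the conditional mean $\bar b_j$ of $b_j$ is within $o_r(X)$ of $\|\beta\|_1\eta_j(X)$. By Hoeffding's inequality, the conditional mean of $\max_j|b_j-\bar b_j|$ is at most $C\sqrt{\log K}\,\|\beta\|_2$. Now $\|\beta\|_1\ge1-\epsilon$ and $L_n-L^*=E[\max_j\eta_j(X)-\eta_{g(X)}(X)]$, so
$$L_n-L^*\le P(R_n>r)+C\Big(r+Eo_r(X)+\sqrt{\log K}\,E\big[\|\beta\|_2;R_n\le r\big]\Big).\tag{12}$$

Next suppose that $\mu$ has $k$ free directions at $x$, with parametrization $\Psi(p,w)$ and $\Psi(0,0)=x$. After a linear change of $p$, the derivative $T=\partial_p\Psi(0,0)$ is an isometry. On a smaller product of balls $O\times W$ centered at the origin, $\|\partial_p\Psi-T\|\le\gamma$ and $\partial_p^2\Psi$ is bounded. Choose $\ell\le1$ so that $1/\ell$ exceeds this bound, $\ell$ is less than half the radius of $O$, and $B(x,2\ell)\cap\mathbb S\subset\Psi(\frac12O\times W)$. Then $B(x,\ell)\cap\mathbb S$ is $(k,\ell,\gamma)$-regular, and so are its Borel subsets.

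Let $A\subset\{d\ge k\}$ be Borel, with $k\ge1$. By separability, countably many such neighborhoods, each with at least $k$ free directions, cover $A$. By inner regularity, all but an arbitrarily small measure of $A$ is filled by finitely many disjoint compact regular sets $U_l\subset A$. Apply Theorem 1 to each of them. Let $n\to\infty$ and then $r\to0$, noting that $\mu(U_l^{4r})\to\mu(U_l)$. We obtain
$$\limsup_nE\big[\|\beta\|_2^2;X\in A,R_n\le r_0\big]\le C\mu(A)/k .$$
By Cauchy–Schwarz, the same expression with $\|\beta\|_2$ is at most $C\mu(A)(1+k)^{-1/2}$. This last bound is trivial for $k=0$. Sum it over the sets $\{d=k\}$ for $k<k_1$ and the set $\{d\ge k_1\}$, and let $k_1\to\infty$:
$$\limsup_nE\big[\|\beta\|_2;R_n\le r_0\big]\le C\,E\big[(1+d(X))^{-1/2}\big].$$
Insert this in Equation 12 and let $r\to0$. By continuity and dominated convergence, $Eo_r(X)\to0$. This proves the error bound.

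If $d(X)=\infty$ almost surely, then $\|\beta\|_2\to0$ in probability. Also $\|\beta\|_1\to1-\epsilon$, by the first display in the proof of Lemma 1. Hence $b_j\to(1-\epsilon)\eta_j(X)$ in probability, which gives Equation 3.

For Corollary 1, the two norms in the definition of class dominance converge to $(1-\epsilon)\eta_Y(X)$ and $(1-\epsilon)(1-\eta_Y(X))$. So class dominance differs from $\{\eta_Y(X)>1/2\}$ by an event of vanishing probability. On the latter event, class $Y$ has the strictly smallest limiting residual. $\square$

### 6.3. Theorem 3

*Proof.* (a) Fix a point $x$ with the stated properties at which $\eta$ is continuous, and a class $j$ with $0<\eta_j(x)<\max_l\eta_l(x)$. Let $v(r)$ be the measure of the closed ball of radius $r$ about $x$, and let $r_n=\inf\{r:v(r)\ge1/n\}$. Then $0<r_n\to0$ and $v(r_n/2)<1/n\le v(r_n)$. By doubling, $v(Mr_n)\le C_x/n$ for large $n$.

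Consider the event that exactly one training observation is within $Mr_n$ of $\pm x$, that it is within $r_n$, and that its label is $j$. For large $n$ this event has probability at least
$$\tfrac12\eta_j(x)\,(1-2C_x/n)^{n-1},$$
which stays bounded away from zero. On it, Lemma 1(c) shows that only this observation is selected. Class $j$ then has residual at most $\epsilon$ and every other class has residual $1$, so $g(x)=j$. Fatou's lemma gives the claim.

(b) For $n\ge k+1$, the problem is almost surely strictly feasible. The optimality conditions place the selected signed observations on an affine hyperplane, so almost surely at most $k+1$ are selected. Thus $g(X)$ depends on at most $k+1$ labels, chosen without looking at the labels.

Compare the two problems $\eta_1=1/2\pm h$, with $h=1/(10\sqrt{k+1})$. The Kullback–Leibler divergence per label is at most $9h^2$. By Pinsker's inequality, the two laws of $g(X)$ are within $1/4$ in total variation. In one of the problems, SRC therefore picks the less likely class with probability at least $3/8$, and $L_n-L^*\ge3h/4$. One of the two problems has this property for infinitely many $n$.

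(c) We use Gaussian blocks of rapidly growing dimension, in the spirit of [15]. Start with a standard normal vector $Z_1$ on a line $V_1$. Given a nondegenerate centered Gaussian $Z_j$ on a finite-dimensional space $V_j$, put
$$Z_{j+1}=Z_j+h_jG_j/\sqrt{N_j},$$
where $G_j$ is an independent standard Gaussian on a new orthogonal block of dimension $N_j$. The vector $Z$ will be the limit of the $Z_j$.

To choose the parameters at stage $j$, consider an idealized sample. Each raw observation is a copy of $Z_j$ plus a vector of norm $h_j$, and these added vectors are orthogonal to $V_j$ and to one another. Choose $h_j>0$ and then $\zeta_j>0$ so small that, after normalization,
$$P\big(\zeta_j<\operatorname{dist}(X,V_j)<\epsilon\big)>1-2^{-j}.$$
Let $A_j=\{a\in\mathbb S:\operatorname{dist}(a,V_j)<\zeta_j\}$.

In the idealized sample, the part of $x$ orthogonal to $V_j$ is orthogonal to all training observations. Suppose its norm is less than $\epsilon$. Up to scaling, Equation 1 is then the same problem for the normalized projection $x'$ of $x$ onto $V_j$, with another tolerance in $(0,1)$. Since $Z_j$ has full support in $V_j$, some training copies of $Z_j$ are very long and nearly parallel to $x'$. Hence $\operatorname{dist}(x',\mathcal D)\to0$ almost surely. By Lemma 1(c), we can choose $n_j\ge j$ so that, with probability greater than $1-2^{-j}$, the problem is strictly feasible and every solution uses only observations in $A_j$.

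Equation 1 depends only on the Gram matrix of the observations. Under strict feasibility, limit points of solutions for converging Gram matrices solve the limiting problem. As $N_j\to\infty$ and $\sum_{l>j}h_l^2\to0$, the true Gram matrix and the distances to $V_j$ converge in probability to the idealized ones. So we may choose $N_j$, and require the later $h_l$ to be so small, that the final distribution satisfies:

- $\mu(A_j)<2^{-j}$;
- at sample size $n_j$, with probability greater than $1-2^{-j}$, the problem is feasible and every solution puts total absolute weight less than $(1-\epsilon)/4$ outside $A_j$.

Let $Y=2$ on $\bigcup_{j\ge j_0}A_j$ and $Y=1$ elsewhere. For $j\ge j_0$, on the event just described, class 2 has residual at most $\epsilon+(1-\epsilon)/4$ and class 1 has residual at least $1-(1-\epsilon)/4$. So SRC returns 2, and $L_{n_j}\ge1-2^{1-j_0}-2^{-j}$. Take $j_0$ large. $\square$

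### 6.4. Corollary 2 and Corollary 3

*Proof.* Suppose $Z$ is Gaussian of infinite rank, and fix $k$. Let $B$ be the bounded invertible map that rescales $k+2$ eigendirections of positive variance to unit variance and fixes their orthogonal complement. Within their span, choose a $(k+1)$-dimensional subspace $V$ orthogonal to $E[BZ]$. The $V$-component of $BZ$ is standard normal and independent of the other component.

Write $\pm BZ/\|BZ\|=\sqrt{1-\|w\|^2}\,u+w$, with $u$ a unit vector in $V$ and $w\perp V$. Then $\|w\|<1$ almost surely, and $u$ is uniform and independent of $w$. A small chart for $u$ gives $k$ free directions. The map $x\mapsto Bx/\|Bx\|$ is a smooth diffeomorphism of $\mathbb S$, so $d(X)\ge k$ almost surely. As $k$ was arbitrary, Theorem 2 gives consistency.

If the rank is finite, the support of $Z$ spans a space of finite dimension at least two. The vector $Z$ has a density either on this space or on an affine hyperplane in it that misses the origin. In both cases $X$ has a density on the unit sphere of the space. So $\mu$ has no atoms, and it is doubling almost everywhere by Lebesgue's differentiation theorem. Theorem 3(a) completes the proof of Corollary 2.

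For Corollary 3, use the charts $z\mapsto\pm(e_0+z)/\|e_0+z\|$ with $z\perp e_0$. Let $p$ consist of $k$ coordinates whose $\xi_j$ have densities as stated, let $\varphi$ be the product of those densities, and let $w$ be the rest of $z$.

In case (i), the conditional density of $p$ given $w$ is $\varphi$. It is positive and continuous at almost every observed $p$, so it varies by at most a factor of two on a small ball. In case (ii), the conditional density is a mixture of translates $\varphi(p-v)$, with $v$ in a fixed bounded set. The function $\log\varphi$ is uniformly continuous on bounded sets. So all these translates, and hence their mixtures, vary by at most a factor of two on one small ball. In both cases $d(X)\ge k$ almost surely, for every $k$. $\square$

### 6.5. Corollary 4

*Proof.* Constants may now depend on $\epsilon,A,b,\alpha,K$, but not on $m$ or $n$. We may assume that $n$ is large. Set $\sigma_j=0$ for $j>m$. By Gaussian concentration, there is $C_1\ge1$ such that for all $k\ge1$,
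$$P\Big(\Big\|\sum_{j>k}\sigma_j\xi_je_j\Big\|>C_1k^{-b}\Big)\le e^{-k}.\tag{13}$$

*Step 1: the distance $R_n$.* Fix an integer $N\geq 1$, and condition on the testing vector $Z$. An independent copy $Z'$ satisfies $|\xi_j'-\xi_j|\le(j/N)^{b+1/2}$ for all $j\le N$ with probability at least
$$\prod_{j\le N}c\,(j/N)^{b+1/2}e^{-\xi_j^2}\ge\exp\Big(-CN-\sum_{j\le N}\xi_j^2\Big).$$
On this event the first $N$ coordinates contribute at most $CN^{-b}$ to $\|Z'-Z\|$. Equation 13 controls the remaining coordinates of both vectors, and $\sum_{j\le N}\xi_j^2\le4N$ except with probability $e^{-cN}$.

So, outside a set of $Z$ of probability $Ce^{-cN}$, each training vector is within $r=C_2N^{-b}$ of $Z$ with probability at least $e^{-C_3N}$. Take $N=\lfloor\log n/(2C_3)\rfloor$, so that this probability is at least $n^{-1/2}$. Normalization does not increase distances between vectors of norm at least one. Hence $P(R_n>r)\le Ce^{-cN}$.

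*Step 2: regular sets.* Let $\Lambda\in\{1,2,4,\dots\}$, and let $k$ satisfy $2k\le m$. Let $T$ be the coordinate isometry onto $V=\operatorname{span}(e_{k+1},\dots,e_{2k})$, and write $x_V$ for the projection of $x$ onto $V$. Put
$$U=\Big\{x\in\mathbb S:\ \frac1{2\Lambda}<|\langle x,e_0\rangle|\le\frac1\Lambda,\ \ \|x_V\|\le C_1k^{-b}\Big\},\qquad\ell=c_2k^{-b}\Lambda^{-2},$$
with $c_2\le1/4$. Let $\pi$ be the law of $w=\pm(Z-Z_V)$, let $O=B(0,3C_1k^{-b})$, and set
$$\psi_w(p)=\frac{w/\|w\|+Tp}{\sqrt{1+|p|^2}} .$$
Then $X=\psi_w(p)$, where the conditional density $f_w$ of $p$ is centered Gaussian with standard deviations $\sigma_j/\|w\|$ for $k<j\le2k$.

For $k$ at least a constant $k_0$, (R1) holds on $O$. Also $\psi_w(p)\in U^\ell$ forces $|p|\le2C_1k^{-b}$ and $\|w\|\le4\Lambda$. This gives (R2) and $B(p,\ell)\subset O$. For such $w$ we have, on $O$,
$$|\nabla\log f_w|\le C\Lambda^2k^{-b}k^{2b+1}\le k/\ell$$
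if $c_2$ is small. This gives (R3), so $U$ is $(k,\ell,\gamma)$-regular.

*Step 3: summation.* Choose $k=\lfloor c_3\min(m,N)\Lambda^{-2/b}\rfloor$, with $c_3\le1/2$ small enough that $r\le\gamma\ell$. If $X\in U^{4r}$, then $\|Z\|\ge\Lambda/2$. For $k\ge k_0$, Theorem 1, Equation 13 and Cauchy–Schwarz give
$$E\big[\|\beta\|_2^2;\ \Lambda\le\|Z\|<2\Lambda,\ R_n\le r\big]\le\frac C{k+1}P(\|Z\|\ge\Lambda/2)^{1/2}.$$
For $k<k_0$ the same bound holds because $\|\beta\|_2\le1$. The norm $\|Z\|$ has Gaussian tails uniformly in $m$, so summing over $\Lambda$ yields
$$E\big[\|\beta\|_2^2;R_n\le r\big]\le C/\min(m,N).$$
Finally $o_r\le Cr^\alpha$, and Equation 12 gives the result. $\square$

### 6.6. Corollary 5

*Proof.* The function $\xi_1=\langle X,e_1\rangle/\langle X,e_0\rangle$ is even and continuous almost everywhere. So $\ell 1$ minimization is consistent by Corollary 2.

(i) Both methods first select the observation nearest to $\pm X$, whose residual is at most $R_n$. With a fixed tolerance they therefore stop after one step, with probability tending to one. In every case, then, at most a fixed number $s$ of observations is selected with probability tending to one, and the selection ignores the labels.

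With conditional probability at least $4^{-s}$, all selected observations carry the label that is less likely at $X$. That class then has residual less than $1$, and the other class has residual $1$. Hence
$$\liminf_nL_n-L^*\ge4^{-s}E|\sin\xi_1|/2>0.$$

(ii) Given the training data, $\beta$ is linear in $x$. The decision is therefore determined by whether a quadratic form in $Z$ is positive. Fix all coordinates of $Z$ except $\xi_1$. The form becomes a polynomial in $\xi_1$ of degree at most two.

The Bayes rule alternates over the four intervals $[\pi/6+i\pi,\,5\pi/6+i\pi]$, $i=0,1,2,3$. A polynomial of degree at most two cannot alternate between positive and nonpositive values at four ordered points. So the classifier disagrees with the Bayes rule on the whole of one interval. On that interval $|\eta_1-\eta_2|\ge1/4$, and its probability is bounded below by an absolute constant. $\square$
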